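\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\f}{\mathscr{F}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\sr}{\mathcal{S}^2}
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\de}{\Delta}
\newcommand{\hv}{\widehat{v}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\id}{\mathrm{Id}}

\title{On Mean Field Monotonicity Conditions\\ without the Method of Continuation}
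\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this article, we give a short proof of the global well-posedness theorem of Bensoussan, Huang, Tang and Yam for the forward-backward stochastic differential equations (FBSDEs) of mean field games (MFGs). The setting is theirs: the drift and the diffusion are affine in the state and the control and do not involve the distribution; the costs are convex with Lipschitz gradients; the terminal cost is displacement monotone; and the running cost is the sum of a displacement quasi-monotone part and a sufficiently convex part. We first write the backward equation as the transpose of the forward one, so that a single Neumann series solves both. What remains is a strongly monotone equation for the control, and one contraction solves it on the whole time interval. We then apply the same argument to convex mean field type control (MFTC) problems with affine dynamics. Finally, we show that one contraction also solves general $\beta$-monotone, $\beta$-Lipschitz FBSDEs, when the monotonicity has no defect term and martingale representation holds.\\

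\noindent\textbf{Keywords:} Mean field games; Mean field type control; Forward-backward stochastic differential equations; Displacement quasi-monotonicity; Strongly monotone operators.\\

\noindent\textbf{Mathematics Subject Classification (2020):} 60H10; 49N80; 93E20; 47H05.
\end{abstract}

\section{Introduction}

Mean field games (MFGs), which originate with Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}, describe the equilibria of a large population; mean field type control (MFTC) problems describe its centralized optimization. In the probabilistic approach, both lead to fully coupled forward-backward stochastic differential equations (FBSDEs), whose global solvability is usually derived from a monotonicity condition. For monotone FBSDEs and the method of continuation, see Hu--Peng \cite{HP}, Peng--Wu \cite{PW} and Yong \cite{Yong}. For convex MFTC problems, see Carmona--Delarue \cite{CD}. For displacement monotone MFGs, see Ahuja--Ren--Yang \cite{ARY} and Jackson--Tangpi \cite{JT}.

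In this article, we reprove the main result of Bensoussan--Huang--Tang--Yam \cite{BHTY}. Let $B$ be an $n$-dimensional Brownian motion on a filtered probability space $(\Omega,\f,\{\f_s\},\mathbb{P})$ with complete filtration. Fix $0\le t<T$ and a square-integrable $\f_t$-measurable $\xi$ in $\br^n$. Controls are square-integrable progressively measurable processes in $\br^d$, and the coefficients $b,\sigma,f,g$ are deterministic Borel functions. The MFG asks for a control $\bar v$ such that
\begin{equation}\label{MFG}
\left\{
\begin{aligned}
&\bar v\ \text{ minimizes }\ J(v;m):=\e\Big[\int_t^T f(s,X^v_s,m_s,v_s)\,ds+g(X^v_T,m_T)\Big],\\
&dX^v_s=b(s,X^v_s,m_s,v_s)\,ds+\sigma(s,X^v_s,m_s,v_s)\,dB_s,\quad X^v_t=\xi,\\
&m_s=\lr(X^{\bar v}_s),\quad s\in[t,T],
\end{aligned}
\right.
\end{equation}
where $\lr$ denotes the law. With the Lagrangian and the Hamiltonian
\[
\ell(s,x,m,p,q,v):=(p\cdot b+q\cdot\sigma+f)(s,x,m,v),\qquad H(s,x,m,p,q):=\inf_{v\in\br^d}\ell(s,x,m,p,q,v),
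\]
and with $\Theta_s:=(X_s,\lr(X_s),P_s,Q_s)$, the associated FBSDEs read
\begin{equation}\label{FB:MFG}
\left\{
\begin{aligned}
X_s&=\xi+\int_t^s D_pH(r,\Theta_r)\,dr+\int_t^s D_qH(r,\Theta_r)\,dB_r,\\
P_s&=D_xg(X_T,\lr(X_T))+\int_s^T D_xH(r,\Theta_r)\,dr-\int_s^T Q_r\,dB_r.
\end{aligned}
\right.
\end{equation}
The MFTC problem is to minimize the cost $J(v)$ obtained by putting $m_s=\lr(X^v_s)$ in the first two lines of \eqref{MFG}. Tildes denoting independent copies, its FBSDEs are
\begin{equation}\label{FB:MFTC}
\left\{
\begin{aligned}
X_s&=\xi+\int_t^s D_pH(r,\Theta_r)\,dr+\int_t^s D_qH(r,\Theta_r)\,dB_r,\\
P_s&=D_xg(X_T,\lr(X_T))+\widetilde\e\Big[D_y\frac{dg}{d\nu}(\widetilde X_T,\lr(X_T))(X_T)\Big]\\
&\quad+\int_s^T\Big\{D_xH(r,\Theta_r)+\widetilde\e\Big[D_y\frac{dH}{d\nu}(r,\widetilde\Theta_r)(X_r)\Big]\Big\}dr-\int_s^T Q_r\,dB_r.
\end{aligned}
\right.
\end{equation}

The main theorem of \cite{BHTY} is its Theorem 3.5 (we use the numbering of the arXiv version of December 2024). It states that \eqref{FB:MFG} is uniquely solvable for every $T$ when the dynamics are affine and free of $m$, the costs are convex with Lipschitz gradients, and Condition~\ref{cond:split} below holds. The diffusion may be controlled and degenerate. Its companion, \cite[Theorem 4.2]{BHTY}, treats \eqref{FB:MFTC} for affine dynamics and jointly convex costs with Lipschitz gradients. We prove these two results as Theorems~\ref{thm:MFG} and~\ref{thm:MFTC}, along with the existence and uniqueness of the equilibrium and of the optimal control.

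In \cite{BHTY}, both theorems are reduced to a lemma on ``$\beta$-monotone'' FBSDEs, whose proof by continuation is omitted there; a proof of this kind, with two successive continuations, is in \cite[Appendix A]{ARY}. That route requires a family of FBSDEs with a parameter and arbitrary inputs, forward and backward stability estimates uniform in the parameter, a contraction for each small step, and an induction on the steps. A maximum principle then leads back to the game. Our proof replaces this by one observation: the backward equation is the transpose of the forward equation. Inverting one linear operator therefore solves both, and turns the optimality condition into
\[
(\text{linear part of the control-to-trajectory map})^*\,(\text{cost gradient along the trajectory})=0.
\]
The left side inherits Lipschitz continuity and strong monotonicity directly from the cost gradient, so it has exactly one zero. The same equation is the first order condition of the game. We use basic It\^o calculus, martingale representation and Banach's fixed point theorem, and we quote no existence theorem or stability estimate for SDEs, BSDEs or FBSDEs.

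The closest earlier work is that of Meynard \cite{Mey}. For MFGs of controls with dynamics $dX_s=-v_s\,ds+\sqrt{2\sigma}\,dB_s$, $\sigma$ constant, he introduces this operator on controls for numerical purposes and proves that it is Lipschitz and strongly monotone \cite[Lemma 2.8]{Mey}. He derives existence from the FBSDEs, but he also recalls that such operators are invertible, so a proof of our type is implicit in his setting. That setting excludes state- or control-dependent diffusions, for which $Q$ enters the backward driver and the optimality condition. The transposed form covers them, and it removes the BSDE estimate used in his lemma. The other ingredients are classical. The contraction is Zarantonello's \cite{Zar}; monotone variational inequalities for Nash equilibria go back to Rosen \cite{Rosen} and Bensoussan \cite{Ben}; and the duality between linear SDEs and BSDEs is due to Bismut \cite{Bis}, its operator form being familiar from linear-quadratic control \cite[Chapter 6]{YZ}. For convex MFTC problems, one can also minimize the cost directly, as in Bensoussan--Graber--Yam \cite{BGY}.

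The article proceeds as follows. Section~\ref{sec:Hilbert} solves an abstract optimality system. Section~\ref{sec:MFG} deduces the theorem for MFGs, and Section~\ref{sec:MFTC} the one for MFTC problems. Section~\ref{sec:generic}, which is not needed for these theorems, proves by one contraction the global case of the general $\beta$-monotone lemma of \cite{BHTY}.

\subsection{Notations}

The dot denotes the Euclidean product of vectors or matrices. For random variables, we put $(X,Y)_2:=\e[X\cdot Y]$ and $\|X\|_2^2:=(X,X)_2$, and $L^2_T$ stands for $L^2(\Omega,\f_T,\mathbb{P};\br^n)$. Measures $m$ range over the probability measures on $\br^n$ with finite second moment. Their 2-Wasserstein distance satisfies $W_2(\lr(X),\lr(X'))\le\|X'-X\|_2$. For a function $k$ of the measure, $D_y\frac{dk}{d\nu}(\lr(\zeta))(\zeta)$ is the $L^2$-gradient of the lift $\zeta\mapsto k(\lr(\zeta))$.

Let $\cX$, $\cV$ and $\cU$ be the Hilbert spaces of square-integrable progressively measurable processes on $[t,T]$ with values in $\br^n$, $\br^d$ and $\br^n\times\br^{n\times n}$, respectively. Their product is $\langle u,u'\rangle:=\int_t^T(u_s,u'_s)_2\,ds$, with norm $\|\cdot\|$, and adjoints refer to this product. We also use the equivalent norms
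\[
|u|_\theta^2:=\int_t^T e^{\theta s}\|u_s\|_2^2\,ds,\qquad\theta\in\br.
\]
The space $\sr$ consists of the continuous adapted $\br^n$-valued processes with $\e\sup_s|X_s|^2<\infty$. A solution of an FBSDE always has $X,P\in\sr$ and $\Pi:=(P,Q)\in\cU$. For a quantity evaluated at a primed and an unprimed argument, $\de$ denotes the first value minus the second.

The filtration has the \emph{representation property} if each $\eta\in L^2_T$ equals $\e[\eta|\f_t]+\int_t^TQ_s\,dB_s$ for some square-integrable progressively measurable $Q$. By the martingale representation theorem \cite[Chapter III, \S4]{JS}, this holds for the augmented filtration $\{\f^\xi_s\}$ generated by $\xi$ and the increments of $B$ after time $t$.

\section{Monotone Optimality Systems on Hilbert space}\label{sec:Hilbert}

We begin with two elementary facts. The first is from \cite{Zar}.

\begin{lemma}\label{lem:Z}
Let $\cA$ be a Lipschitz map of a real Hilbert space into itself, with $\langle\de\cA(v),\de v\rangle\ge\kappa\|\de v\|^2$ for some $\kappa>0$. Then $\cA$ has exactly one zero.
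\end{lemma}

\begin{proof}
Let $C\ge\kappa$ be a Lipschitz constant and $\rho:=\kappa/C^2$. Expanding the square gives $\|\de v-\rho\,\de\cA(v)\|^2\le(1-\kappa^2/C^2)\|\de v\|^2$, so $\id-\rho\cA$ is a contraction.
\end{proof}

The second concerns integration. For $u=(a,c)\in\cU$, define $Iu\in\sr$ and $I_Tu\in L^2_T$ by
\[
(Iu)_s:=\int_t^s a_r\,dr+\int_t^s c_r\,dB_r,\qquad I_Tu:=(Iu)_T.
\]

\begin{lemma}\label{lem:I}
The operators $I:\cU\to\cX$ and $I_T:\cU\to L^2_T$ are bounded, and
\begin{equation}\label{volterra}
|Iu|_{-\theta}^2\le\frac{T+1}{\theta}\,|u|_{-\theta}^2,\qquad\theta>0.
\end{equation}
For $h\in\cX$ and $\eta\in L^2_T$, any solution of
\begin{equation}\label{backward}
P_s=\eta+\int_s^Th_r\,dr-\int_s^TQ_r\,dB_r
\end{equation}
satisfies $(P,Q)=I^*h+I_T^*\eta$. Under the representation property, a solution exists.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality and It\^o's isometry give $\|(Iu)_s\|_2^2\le(T+1)\int_t^s\|u_r\|_2^2\,dr$. This proves boundedness, and integrating against $e^{-\theta s}ds$ proves \eqref{volterra}. If \eqref{backward} holds, It\^o's formula for $P\cdot Iu$ yields
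\[
(\eta,I_Tu)_2+\langle h,Iu\rangle=\langle(P,Q),u\rangle,\qquad u\in\cU,
\]
which is the asserted identity. For existence, write $\eta+\int_t^Th_r\,dr=P_t+\int_t^TQ_r\,dB_r$ with $P_t$ being $\f_t$-measurable, and set $P:=P_t+I(-h,Q)$.
\end{proof}

Given $\Xi\in\sr$, we now consider the following system for $X$, $\Pi=(P,Q)$ and $v\in\cV$:
\begin{equation}\label{system}
\left\{
\begin{aligned}
&X=\Xi+I(MX+Nv),\\
&P_s=\bG(X_T)+\int_s^T\big(M^*\Pi+\varphi(X,v)\big)_r\,dr-\int_s^TQ_r\,dB_r,\\
&N^*\Pi+\psi(X,v)=0.
\end{aligned}
\right.
\end{equation}

\begin{condition}\label{cond:abstract}
(i) The maps $M:\cX\to\cU$ and $N:\cV\to\cU$ are linear and bounded, and $\|(MX)_s\|_2\le K\|X_s\|_2$ for a constant $K$ and almost every $s$. The maps $(\varphi,\psi):\cX\times\cV\to\cX\times\cV$ and $\bG:L^2_T\to L^2_T$ are Lipschitz.

(ii) For some $\kappa>0$ and all arguments,
\[
\langle\de\varphi(X,v),\de X\rangle+\langle\de\psi(X,v),\de v\rangle\ge\kappa\|\de v\|^2,\qquad(\de\bG(\zeta),\de\zeta)_2\ge0.
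\]
\end{condition}

By (i) and \eqref{volterra}, $MI$ is a contraction for $|\cdot|_{-\theta}$ when $\theta>K^2(T+1)$. Hence
\[
R:=(\id-MI)^{-1}
\]
is a bounded operator on $\cU$, and $R^*=(\id-I^*M^*)^{-1}$. The first line of \eqref{system} says that $X=\Xi+Iu$ with $u=M\Xi+MIu+Nv$. So, for each $v$, it has the unique solution
\[
X^v:=\Xi+IR(M\Xi+Nv),\qquad\text{and}\qquad X^{v+w}-X^v=Y^w:=IRNw.
\]

\begin{lemma}\label{lem:main}
Under Condition~\ref{cond:abstract}, exactly one $v\in\cV$ satisfies
\begin{equation}\label{FOC}
\langle\varphi(X^v,v),Y^w\rangle+\langle\psi(X^v,v),w\rangle+(\bG(X^v_T),Y^w_T)_2=0\qquad\text{for all }w\in\cV.
\end{equation}
System \eqref{system} has at most one solution, and its control is this $v$. Under the representation property, a solution exists.
\end{lemma}

\begin{proof}
Define
\[
\Pi^v:=R^*\big(I^*\varphi(X^v,v)+I_T^*\bG(X^v_T)\big),\qquad\cA(v):=N^*\Pi^v+\psi(X^v,v).
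\]
The map $\cA:\cV\to\cV$ is built from Lipschitz maps, so it is Lipschitz. By transposition, $\langle\cA(v),w\rangle$ is the left side of \eqref{FOC}. Since $Y^{\de v}=\de X^v$, it follows that
\[
\langle\de\cA(v),\de v\rangle=\langle\de\varphi,\de X^v\rangle+\langle\de\psi,\de v\rangle+(\de\bG,\de X^v_T)_2\ge\kappa\|\de v\|^2.
\]
By Lemma~\ref{lem:Z}, $\cA$ has exactly one zero, which is the first assertion.

The first line of \eqref{system} means $X=X^v$. By Lemma~\ref{lem:I}, the second line then implies
\[
\Pi=I^*\big(M^*\Pi+\varphi(X^v,v)\big)+I_T^*\bG(X^v_T),\qquad\text{that is,}\qquad\Pi=\Pi^v,
\]
and the third line becomes $\cA(v)=0$. This proves the second assertion. Conversely, let $\cA(v)=0$. Under the representation property, \eqref{backward} has a solution for $h=M^*\Pi^v+\varphi(X^v,v)$ and $\eta=\bG(X^v_T)$. It equals $I^*h+I_T^*\eta=\Pi^v$, so all three lines hold.
\end{proof}

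\section{Solvability of MFG}\label{sec:MFG}

We first identify \eqref{FB:MFG} with \eqref{system} and the equilibrium condition with \eqref{FOC}, and then check the monotonicity.

\subsection{Maximum principle}\label{sec:MP}

The following assumptions are those of \cite[Theorem 3.5]{BHTY}.

\textbf{(A1)} The dynamics are affine and do not depend on $m$:
\[
b=b_0(s)+b_1(s)x+b_2(s)v,\qquad\sigma=\sigma_0(s)+\sigma_1(s)x+\sigma_2(s)v,
\]
where the linear maps $b_1(s),b_2(s),\sigma_1(s),\sigma_2(s)$ have norm at most $L$. For the state equation to make sense, $b_0$ is integrable and $\sigma_0$ is square-integrable.

\textbf{(A2)} We have $|f|\le L(1+|x|^2+W_2^2(m,\delta_0)+|v|^2)$ and $|g|\le L(1+|x|^2+W_2^2(m,\delta_0))$. The derivatives $(D_xf,D_vf)$ and $D_xg$ exist, are continuous, and are $L$-Lipschitz in $(x,m,v)$ for the distance $|\de x|+W_2(m,m')+|\de v|$.

\textbf{(A3)} The function $g$ is convex in $x$, and for some $\lambda>0$, the function $f-\lambda|v|^2$ is convex in $(x,v)$.

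\medskip
Convexity and the growth bound, tested on unit vectors, give
\begin{equation}\label{origin}
|(D_xf,D_vf)(s,0,\delta_0,0)|\le3L.
\end{equation}
We recall the standard properties of $H$. Write $z=(x,m,p,q)$ and suppress $s$. By (A3), $\ell(z,\cdot)$ has a unique minimizer $\hv(z)$. It is characterized by $D_v\ell=0$, hence is Borel in $(s,z)$, and
\[
2\lambda|\hv(z)-v|\le|D_v\ell(z,v)|\qquad\text{for every }v\in\br^d.
\]
The choices $v=\hv(z')$ and $v=0$ show that $\hv$ is Lipschitz and of linear growth, uniformly in $s$. The inequalities
\begin{equation}\label{envelope}
\ell(z',\hv(z'))-\ell(z,\hv(z'))\le H(z')-H(z)\le\ell(z',\hv(z))-\ell(z,\hv(z))
\end{equation}
then show that the derivatives of $H$ in $(x,p,q)$ are those of $\ell$, evaluated at $v=\hv(z)$.

We take the following data in \eqref{system}:
\begin{equation}\label{data}
\begin{gathered}
\Xi_s:=\xi+\int_t^sb_0\,dr+\int_t^s\sigma_0\,dB_r,\qquad MX:=(b_1X,\sigma_1X),\qquad Nv:=(b_2v,\sigma_2v),\\
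(\varphi,\psi)(X,v)_s:=(D_xf,D_vf)(s,X_s,\lr(X_s),v_s),\qquad\bG(\zeta):=D_xg(\zeta,\lr(\zeta)).
\end{gathered}
\end{equation}
They satisfy Condition~\ref{cond:abstract}(i), by (A1), (A2) and \eqref{origin}.

\begin{lemma}\label{lem:MP}
Assume (A1)--(A3), and take the data \eqref{data}.
\begin{enumerate}
\item[(i)] $(X,P,Q,v)$ solves \eqref{system} if and only if $(X,P,Q)$ solves \eqref{FB:MFG} and $v_s=\hv(s,\Theta_s)$.
\item[(ii)] A control solves MFG \eqref{MFG} if and only if it satisfies \eqref{FOC}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The third line of \eqref{system} is $D_v\ell=0$, that is, $v_s=\hv(s,\Theta_s)$. This process lies in $\cV$ by the linear growth of $\hv$. For this $v$,
\begin{equation}\label{DH}
(D_pH,D_qH)=(b_0,\sigma_0)+MX+Nv,\qquad D_xH=M^*\Pi+\varphi(X,v),
\end{equation}
so the first two lines of \eqref{system} are \eqref{FB:MFG}.

(ii) Fix $v$ and freeze $m_s:=\lr(X^v_s)$. The functional $J(\cdot\,;m)$ is convex, by (A1) and (A3). By (A2), $J(v+\epsilon w;m)-J(v;m)$ equals $\epsilon$ times the left side of \eqref{FOC}, up to $O(\epsilon^2)$. So $v$ minimizes $J(\cdot\,;m)$ exactly when \eqref{FOC} holds.
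\end{proof}

\subsection{Well-posedness of the FBSDEs}

The next condition collects the monotonicity assumptions of \cite[(3.7) and Condition 3.3]{BHTY}. In it, $X,X',V$ are arbitrary square-integrable random vectors.

\begin{condition}\label{cond:split}
The terminal cost is displacement monotone: $(\de D_xg(X,\lr(X)),\de X)_2\ge0$. The running cost is a sum $f=f_0+f_1$ of functions differentiable in $(x,v)$, and there are constants $\lambda_v>0$, $\lambda_x,L_x,L_v,l_x\ge0$ and $\lambda_m\in\br$ with the following properties.
\begin{enumerate}
\item[(i)] $f_1-\lambda_x|x|^2-\lambda_v|v|^2$ is convex in $(x,v)$. As functions of $m$, $D_xf_1$ is $L_x$-Lipschitz and $D_vf_1$ is $L_v$-Lipschitz.
\item[(ii)] $f_0$ is convex in $v$ and displacement quasi-monotone:
\[
\big(D_xf_0(s,X',\lr(X'),V)-D_xf_0(s,X,\lr(X),V),\,\de X\big)_2\ge-\lambda_m\|\de X\|_2^2.
\]
Moreover, $D_xf_0$ is $l_x$-Lipschitz in $v$, and $D_vf_0$ is $l_x$-Lipschitz in each of $x$ and $m$.
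\item[(iii)] $\displaystyle 2\lambda_x-\lambda_m\ge L_x+\frac{(L_v+3l_x)^2}{4\lambda_v}$.
\end{enumerate}
\end{condition}

Besides well-posedness, \cite[Theorem 3.5]{BHTY} asserts an inequality for the coefficients. Write $\bC=(D_pH,D_qH)$ for the forward coefficients and $\bF=-D_xH$ for the drift of $P$, viewed at a fixed time as functions of random variables $X$ and $\Pi=(P,Q)$. Given a map $\beta(s,X,\Pi)$, such coefficients are \emph{$\beta$-monotone} with constant $\Lambda_\beta>0$ if
\begin{equation}\label{beta}
(\de\bF,\de X)_2+(\de\bC,\de\Pi)_2\le-\Lambda_\beta\|\de\beta\|_2^2.
\end{equation}
This is \cite[Condition 2.1(i)(a)]{BHTY} with the defect parameter $\Gamma_\beta=0$.

\begin{theorem}\label{thm:MFG}
Under (A1)--(A3) and Condition~\ref{cond:split}, FBSDEs \eqref{FB:MFG} have a unique solution, for every $T$. Their coefficients satisfy \eqref{beta} with $\beta=\hv(s,X,\lr(X),P,Q)$ and $\Lambda_\beta=\lambda_v$.
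\end{theorem}

\begin{proof}
We check Condition~\ref{cond:abstract}(ii) by the same algebra as in \cite{BHTY}. Fix $s$ and square-integrable pairs $(X,V)$, $(X',V')$. Put $m=\lr(X)$, $m'=\lr(X')$, $\alpha=\|\de X\|_2$ and $\gamma=\|\de V\|_2$, so that $W_2(m,m')\le\alpha$. Passing from $(X,m,V)$ to $(X',m',V')$ through $(X',m,V')$ for $f_1$, and through $(X',m',V)$ for $f_0$, we get
\begin{align*}
(\de D_xf_1,\de X)_2+(\de D_vf_1,\de V)_2&\ge2\lambda_x\alpha^2+2\lambda_v\gamma^2-L_x\alpha^2-L_v\alpha\gamma,\\
(\de D_xf_0,\de X)_2&\ge-\lambda_m\alpha^2-l_x\alpha\gamma,\\
(\de D_vf_0,\de V)_2&\ge-2l_x\alpha\gamma.
\end{align*}
By (iii), $(2\lambda_x-\lambda_m-L_x)\alpha^2-(L_v+3l_x)\alpha\gamma+\lambda_v\gamma^2\ge0$. Adding the three lines therefore gives
\begin{equation}\label{joint}
(\de D_xf,\de X)_2+(\de D_vf,\de V)_2\ge\lambda_v\|\de V\|_2^2.
\end{equation}
Together with the monotonicity of $g$, this yields Condition~\ref{cond:abstract}(ii) with $\kappa=\lambda_v$.

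Now apply Lemmas~\ref{lem:main} and~\ref{lem:MP}(i). In the filtration $\{\f_s\}$, they show that \eqref{FB:MFG} has at most one solution. In the smaller filtration $\{\f^\xi_s\}$, which has the representation property, they produce one.

Finally, the maps in \eqref{data} act at each fixed time. By \eqref{DH} and $N^*\Pi=-\psi$, the left side of \eqref{beta} equals
\[
-(M^*\de\Pi+\de\varphi,\de X)_2+(M\de X+N\de\hv,\de\Pi)_2=-(\de\varphi,\de X)_2-(\de\psi,\de\hv)_2,
\]
and \eqref{joint} bounds it by $-\lambda_v\|\de\hv\|_2^2$.
\end{proof}

\begin{corollary}\label{cor:MFG}
Under the assumptions of Theorem~\ref{thm:MFG}, $\bar v_s:=\hv(s,\Theta_s)$ is the unique solution of MFG \eqref{MFG}.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:MP}(i) and~\ref{lem:main}, $\bar v$ is the unique solution of \eqref{FOC}. Apply Lemma~\ref{lem:MP}(ii).
\end{proof}

\begin{remark}
The separable case \cite[Theorem 3.3]{BHTY} is $L_x=L_v=l_x=0$, and the case of small mean field effect \cite[Theorem 3.4]{BHTY} is $f_0=0$. The splitting of $f$ was used only to obtain \eqref{joint}, and any positive constant in that inequality would serve.
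\end{remark}

\section{Solvability of MFTC problem}\label{sec:MFTC}

Only the data change in this section. We take the assumptions of \cite[Section 4]{BHTY}, with the misplaced primes in its (B2) corrected.

\textbf{(B1)} With $\overline m:=\int y\,m(dy)$ and all coefficients bounded by $L$,
\[
b=b_0(s)+b_1(s)x+b_2(s)v+b_3(s)\overline m,\qquad\sigma=\sigma_0(s)+\sigma_1(s)x+\sigma_2(s)v+\sigma_3(s)\overline m.
\]

\textbf{(B2)} Assumption (A2) holds, and the derivatives $D_y\frac{df}{d\nu}$ and $D_y\frac{dg}{d\nu}$ exist and are continuous. For square-integrable $\zeta,\zeta'$,
\[
\Big\|\de\Big[D_y\frac{df}{d\nu}(s,x,\lr(\zeta),v)(\zeta)\Big]\Big\|_2^2\le L\big(|\de x|^2+|\de v|^2+\|\de\zeta\|_2^2\big),
\]
and $g$ satisfies the same bound without $v$.

\textbf{(B3)} For some $\lambda>0$, with the derivatives evaluated at $(s,x,\lr(\zeta),v)$,
\[
\de f(s,x,\lr(\zeta),v)\ge D_xf\cdot\de x+D_vf\cdot\de v+\Big(D_y\frac{df}{d\nu}(\zeta),\de\zeta\Big)_2+\lambda|\de v|^2,
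\]
and $g$ satisfies the same inequality without the terms in $v$.

\begin{theorem}\label{thm:MFTC}
Under (B1)--(B3), FBSDEs \eqref{FB:MFTC} have a unique solution, for every $T$, and $\bar v_s:=\hv(s,\Theta_s)$ is the unique optimal control. The coefficients of \eqref{FB:MFTC} satisfy \eqref{beta} with $\beta=\hv$ and $\Lambda_\beta=2\lambda$.
\end{theorem}

\begin{proof}
Keep $\Xi$, $N$ and $\psi$ from \eqref{data}, and set
\begin{align*}
MX&:=\big(b_1X+b_3\e[X],\ \sigma_1X+\sigma_3\e[X]\big),\\
\varphi(X,v)_s&:=D_xf(s,X_s,\lr(X_s),v_s)+\widetilde\e\Big[D_y\frac{df}{d\nu}(s,\widetilde X_s,\lr(X_s),\widetilde v_s)(X_s)\Big],\\
\bG(\zeta)&:=D_xg(\zeta,\lr(\zeta))+\widetilde\e\Big[D_y\frac{dg}{d\nu}(\widetilde\zeta,\lr(\zeta))(\zeta)\Big].
\end{align*}
As in \eqref{origin}, taking $\zeta=0$ and constant unit vectors $\zeta'$ in (B3) gives $|D_y\frac{df}{d\nu}(s,0,\delta_0,0)(0)|\le3L$. So Condition~\ref{cond:abstract}(i) follows from (B1), (B2) and Jensen's inequality. The properties of $\hv$ in Section~\ref{sec:MP} remain valid, and \eqref{envelope}, applied to the lifts, also gives $D_y\frac{dH}{d\nu}=D_y\frac{d\ell}{d\nu}$ at $v=\hv$. Hence the driver in \eqref{FB:MFTC} is $M^*\Pi+\varphi(X,\hv)$, and \eqref{FB:MFTC} is equivalent to \eqref{system}, as in Lemma~\ref{lem:MP}(i).

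In (B3), take $(\zeta,\zeta')=(X,X')$ and $(x,v,x',v')=(X,V,X',V')(\omega)$, and integrate in $\omega$. By Fubini's theorem, at each fixed time,
\begin{equation}\label{convex}
\de\e[f]\ge(\varphi,\de X)_2+(\psi,\de V)_2+\lambda\|\de V\|_2^2,\qquad\de\e[g]\ge(\bG,\de X)_2,
\end{equation}
with $\varphi,\psi,\bG$ evaluated at the unprimed argument. Exchanging the two arguments and adding, we obtain Condition~\ref{cond:abstract}(ii), at each fixed time, with $\kappa=2\lambda$. Well-posedness and \eqref{beta} now follow as in the last two paragraphs of the proof of Theorem~\ref{thm:MFG}. Lastly, \eqref{convex} and \eqref{FOC} give $J(\bar v+w)-J(\bar v)\ge\lambda\|w\|^2$ for every $w\in\cV$.
\end{proof}

\section{The case for generic coefficients}\label{sec:generic}

We now drop the affine structure and consider
\begin{equation}\label{FB:general}
X=\xi+I\,\bC(\cdot,X,\Pi),\qquad P_s=\bG(X_T)-\int_s^T\bF(r,X_r,\Pi_r)\,dr-\int_s^TQ_r\,dB_r,
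\end{equation}
where $\bC(s,\cdot)$, $\bF(s,\cdot)$ and $\bG$ act on square-integrable random variables. For \eqref{FB:general} to be meaningful, we suppose that $(\bF,\bC)$ maps $\cX\times\cU$ into itself and that $\bG$ maps $L^2_T$ into itself. The following is \cite[Condition 2.1]{BHTY} with $\Gamma_\beta=0$.

\begin{condition}\label{cond:beta}
There are a map $\beta$ and constants $\Lambda_\beta,K_\beta>0$ such that \eqref{beta} holds, $(\de\bG,\de X)_2\ge0$, and
\begin{align*}
\|\de\bC\|_2^2&\le K_\beta\big(\|\de X\|_2^2+\|\de\beta\|_2^2\big),\\
\|\de\bF\|_2^2+\|\de\bG\|_2^2&\le K_\beta\big(\|\de X\|_2^2+\|\de\Pi\|_2^2+\|\de\beta\|_2^2\big).
\end{align*}
\end{condition}

The coefficients in Theorems~\ref{thm:MFG} and~\ref{thm:MFTC} satisfy it, since there $\bC=(b_0,\sigma_0)+MX+N\beta$ and $\bF=-M^*\Pi-\varphi(X,\beta)$. In general there is no control to use as the unknown. We instead make the residual of the whole system strongly monotone, by composing it with an injective linear map. This device is akin to Yong's bridges \cite{Yong}, which are used within the continuation method, and to T-coercivity for linear elliptic problems \cite{BCZ}.

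\begin{theorem}\label{thm:general}
Under Condition~\ref{cond:beta} and the representation property, FBSDEs \eqref{FB:general} have a unique solution, for every $T$.
\end{theorem}

\begin{proof}
Let $d_s\ge\Lambda_\beta\|\de\beta\|_2^2$ be the negative of the left side of \eqref{beta}. With $K:=K_\beta\max(1,1/\Lambda_\beta)$,
\begin{equation}\label{dominated}
\|\de\bC\|_2^2\le K(\|\de X\|_2^2+d_s),\qquad\|\de\bF\|_2^2+\|\de\bG\|_2^2\le K(\varrho+d_s),
\end{equation}
where $\varrho:=\|\de X\|_2^2+\|\de\Pi\|_2^2$. By the Cauchy--Schwarz inequality, $d_s^2\le2K(\varrho+d_s)\varrho$, so $d_s\le(2K+1)\varrho$. Thus $\bC$, $\bF$ and $\bG$ are Lipschitz, uniformly in $s$.

For $w=(u,h,\eta)$ in the Hilbert space $\cU\times\cX\times L^2_T$, put $X:=\xi+Iu$, $\Pi:=I^*h+I_T^*\eta$, and
\[
\cE(w):=\big(u-\bC(\cdot,X,\Pi),\ h+\bF(\cdot,X,\Pi),\ \eta-\bG(X_T)\big),\qquad Sw:=(\Pi,\,-Iu,\,-I_Tu).
\]
The map $\cE=(\cE_1,\cE_2,\cE_3)$ is Lipschitz, and by Lemma~\ref{lem:I} its zeros correspond one-to-one to the solutions of \eqref{FB:general}. The operator $S$ is bounded and $S^*=-S$. Therefore
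\begin{equation}\label{skew}
\langle\de\cE,S\de w\rangle=-\langle\de\bC,\de\Pi\rangle-\langle\de\bF,\de X\rangle+(\de\bG,\de X_T)_2\ge\delta:=\int_t^Td_s\,ds.
\end{equation}
Take $\theta:=4K(T+1)$. Since the norms $|\cdot|_\theta$ and $|\cdot|_{-\theta}$ are dual, \eqref{volterra} gives both
\[
K|Iu|^2_{-\theta}\le\tfrac14|u|^2_{-\theta}\qquad\text{and}\qquad K|I^*h|^2_\theta\le\tfrac14|h|^2_\theta.
\]
Combine these with \eqref{dominated} and the inequality $(x+y)\cdot x\ge\frac12|x|^2-\frac12|y|^2$. For a constant $C$ depending only on $K$ and $T$, we obtain
\begin{align*}
\langle\de\cE_2,e^{\theta s}\de h\rangle&\ge\tfrac14|\de h|_\theta^2-C\big(\|\de\eta\|_2^2+\|\de u\|^2+\delta\big),\\
(\de\cE_3,\de\eta)_2&\ge\tfrac12\|\de\eta\|_2^2-C\|\de u\|^2,\\
\langle\de\cE_1,e^{-\theta s}\de u\rangle&\ge\tfrac14|\de u|_{-\theta}^2-C\delta.
\end{align*}
Each negative term is controlled by the positive term of a later line or of \eqref{skew}. So we add to the first line $k_1$ times the second, $k_2$ times the third and $k_3$ times \eqref{skew}, choosing $k_1,k_2,k_3$ large in this order. The result is
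\[
\langle\de\cE,(D+k_3S)\de w\rangle\ge\tfrac14\|\de w\|^2,\qquad\text{where }Dw:=(k_2e^{-\theta s}u,\ e^{\theta s}h,\ k_1\eta).
\]
As $(D+k_3S)^*=D-k_3S$, Lemma~\ref{lem:Z} shows that $(D-k_3S)\cE$ has exactly one zero. The operator $D-k_3S$ is injective, because $\langle(D-k_3S)w,w\rangle=\langle Dw,w\rangle>0$ for $w\ne0$. Hence $\cE$ has exactly one zero.
\end{proof}

\begin{remark}
Theorem~\ref{thm:general} is the case $\Gamma_\beta=0$ of \cite[Lemma 2.1]{BHTY}. This is the case invoked for nonlinear drifts in \cite[Theorems 5.2 and 5.5]{BHTY}; we do not repeat the verification of Condition~\ref{cond:beta} for those drifts.

That lemma also allows a term $\Gamma_\beta(\|\de X\|_2^2+\|\de\Pi\|_2^2)$ on the right of \eqref{beta}, under a restriction which holds for all small $T$. This local part plays no role in the main theorem, and as stated in the arXiv version it needs a further hypothesis. Indeed, take the classical degenerate example (cf.\ \cite[Chapter 1]{MY}) with $n=d=1$, $\bC=(0,Q)$, $\bF=0$ and $\bG(X)=X$. The hypotheses hold with $\beta=Q$, $\Lambda_\beta=K_\beta=1$ and $\Gamma_\beta=2$, yet $X_s=P_s=\xi+\int_t^sQ_r\,dB_r$ is a solution for every $Q$.
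\end{remark}

\end{document}
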